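# The Cost of Floating Conclusions in a Framework for Defeasible Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defeasible logic may fail to draw a conclusion that follows however the open conflicts between its rules are decided. We ask whether the meta-program framework of Antoniou, Billington, Governatori and Maher contains a consistent logic that draws all such conclusions and treats each atom and its negation alike. The logic may draw any further conclusions it pleases. We consider pure meta-programs, with no built-in order on names, under Kunen's semantics or the well-founded semantics. No such logic exists if variables range only over parts of the theory. If arbitrary terms may be built, any grounding that respects the symmetries of the theory needs $2^{\Omega(n/\log n)}$ clauses on some theories of size at most $n$. These results use no complexity assumptions. Any two of the three requirements can be met in the framework at polynomial cost, and all three can be met outside it in quasipolynomial time.

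## Introduction

Defeasible logics owe their efficiency to a refusal to reason by cases. When two rules conflict and neither has priority, the logic does not explore what would follow if one or the other prevailed. It therefore misses *floating conclusions*, which hold in every case but for different reasons in different cases (Makinson and Schlechta 1991; Maier 2013). Their merit is debated (Horty 2002), but a designer who wants them needs to know what they cost.

Antoniou, Billington, Governatori and Maher (2000), henceforth ABGM, proposed a framework in which a logic is designed by writing a meta-program and choosing a semantics for it. Their Theorem 9 arranges several such logics in a chain that rises from definite provability to *support*. The consistent members of the chain miss floating conclusions. Support, as defined in the ambiguity propagating logic, includes them all, but it is inconsistent. It is natural to look for a logic with both virtues.

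In this paper we show that the search has a sharp limit. Call a literal *unanimous* if it is provable under every extension of the superiority relation to a linear order. We ask for a logic that is consistent, draws every unanimous literal, and is *neutral*, meaning that it is unaffected by an exchange of $p$ and $\neg p$. Under Kunen's semantics and the well-founded semantics, every pure meta-program with these properties needs groundings of nearly exponential size, provided that the groundings respect the symmetries of the theory. This holds already for acyclic theories that contain only defeasible rules.

The closest earlier result is due to Schlechta (1993). He showed that propagating a fixed finite number of truth values through an inheritance net cannot compute exactly the intersection of its extensions, which is the ideal skepticism of Stein (1992). We allow rules with several premises, as ABGM do, and obtain a quantitative bound against arbitrary pure meta-programs. More importantly, we do not ask for exactness: any consistent superset of the unanimous literals will do.

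This changes the problem. Exact unanimity is coNP-hard, but a consistent superset is obtained by choosing one linear order and following it. Liberatore (2007) makes the corresponding observation for default logics. We show that even a neutral superset is computable in quasipolynomial time. So a reduction from a coNP-complete problem cannot establish our bound, unless coNP has quasipolynomial algorithms.

The proof builds on the parity construction of Cai, Fürer and Immerman (1992), in the form used by Atserias and Dawar (2019). That construction is not enough on its own, because a meta-program can inspect the signs of literals and use them to decide conflicts. The new ingredient is an arrangement of four literals that carries two systems of equations at once. Every way of deciding the conflicts exposes at least one system, yet either system can be hidden by a suitable choice of signs.

The next two sections define the logics, the requirements and the measure of cost. We then prove the lower bound. Finally we show that none of the three requirements can be dropped, and give the quasipolynomial algorithm.

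## Defeasible Logics

### Outline

A *theory* $D=(F,R,>)$ consists of a finite set of facts, a finite set of labelled propositional rules, and an acyclic superiority relation on the rules. Rules are strict ($\to$), defeasible ($\Rightarrow$) or defeaters ($\rightsquigarrow$). The first two kinds are *supportive*. The complement of a literal $q$ is ${\sim}q$. The *size* of $D$ is its number of symbols.

For a tag $\tau$, the conclusion $+\tau q$ records a proof of $q$, and $-\tau q$ records a demonstrated failure. The tag $\Delta$ concerns proof from facts and strict rules. A rule is *$\tau$-applicable* if $+\tau a$ has been derived for all its antecedents $a$. It is *$\tau$-discarded* if $-\tau a$ has been derived for one of them. We use three further tags from ABGM.

- $+\partial q$ is derived from $+\Delta q$, or when the following all hold: $-\Delta{\sim}q$ has been derived; some supportive rule for $q$ is $\partial$-applicable; and each rule for ${\sim}q$ is $\partial$-discarded or inferior to a $\partial$-applicable supportive rule for $q$.
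- $+\partial_a q$ is derived in the same way, reading "$\partial_a$-applicable" and "$\Sigma$-discarded".
- $+\Sigma q$ is derived from $+\Delta q$, or when some supportive rule for $q$ is $\Sigma$-applicable and every rule for ${\sim}q$ superior to it is $\partial_a$-discarded.

The condition for each negative tag is the strong negation of the positive one. That is, the condition is negated, with $+\tau$ and $-\tau$ treated as negations of each other.

The tag $\partial$ gives the logic $DL$, and $\partial_a$ gives its ambiguity propagating variant. Throughout, $\Sigma$ is the notion of support that belongs to this variant.

### Three Requirements

We identify a logic $L$ with the map that sends $D$ to the set $L(D)$ of literals, over the atoms of $D$, that it proves. We place no conditions on its negative conclusions.

A *tie-break* for $D$ is a strict linear order $\succ$ on $R$ that contains $>$. Completing priorities in this way is a familiar source of extensions (Brewka 1989). A literal $q$ is *unanimous*, written $+\partial_\forall q$, if $DL$ derives $+\partial q$ from $D_\succ=(F,R,\succ)$ for every tie-break.

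- $L$ is **consistent** if $L(D)$ contains both $p$ and $\neg p$ only when $+\Delta p$ and $+\Delta\neg p$ are derivable.
- $L$ is **neutral** if exchanging $p$ and $\neg p$ throughout $D$, for any atom $p$, makes the same exchange in $L(D)$.
- $L$ **respects unanimity** if $L(D)$ contains every unanimous literal of $D$.

$DL$ is consistent (Billington 1993). Neutrality says that it does not matter whether a notion is written as $guilty$ or as $\neg innocent$. All the logics defined by ABGM are neutral.

**Example 1** Consider these rules, with no priorities.

$$\begin{array}{ll}
\Rightarrow pacifist &\qquad pacifist\Rightarrow campaigns\\
\Rightarrow \neg pacifist &\qquad \neg pacifist\Rightarrow campaigns
\end{array}$$

The literal $campaigns$ is unanimous, but neither $\partial$ nor $\partial_a$ proves it. It is supported, but so are both $pacifist$ and $\neg pacifist$.

Unanimity lies between two members of the chain of ABGM.

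**Proposition 1** *In every theory, $+\partial_a\subseteq+\partial_\forall\subseteq+\Sigma$.*

*Proof.* Apart from $\pm\Delta$, the conditions for $+\partial_a$ and $-\Sigma$ mention only these two signed tags, and they use superiority only positively. The conditions for $-\partial_a$ and $+\Sigma$ mention only those two, and use superiority only negatively. So, for any tie-break, conclusions $+\partial_a q$ transfer from $D$ to $D_\succ$, and conclusions $+\Sigma q$ transfer from $D_\succ$ to $D$.

In every theory, and so in $D_\succ$, we have $+\partial_a\subseteq+\partial\subseteq+\Sigma$ (Governatori and Maher 2017, Theorem 3(a), where the outer tags are called $\delta$ and $\sigma_\delta$). Both inclusions follow, since a tie-break always exists. ∎

## The Framework

### Meta-programs

The atoms and rule labels of theories are constants, which we call *names*. The literal $\neg p$ is the term `neg(p)`. As in ABGM, a theory is given by unit clauses for the input predicates `fact`, `strict`, `defeasible`, `defeater` and `sup`. For example, $r: a,b\Rightarrow p$ becomes `defeasible(r,p,[a,b])`.

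For convenience we also supply `dom(t)` whenever $t$ is a label of $D$, a literal over its atoms, or a suffix of one of its antecedent lists. We write $\mathcal F(D)$ for the set of all these unit clauses.

A *meta-program* $\mathcal M$ is a finite normal logic program that contains no names and has no clauses for the input predicates or `dom`. It may use predicates of any arity and arbitrary function symbols, and it may test whether a literal is negative. It is *pure*: it has no built-in operation, such as a term ordering, that ranks names. Ground instances are formed over one fixed Herbrand universe containing infinitely many names.

We consider the two semantics discussed by ABGM.

- Under *Kunen's semantics*, an atom is true or false if it becomes so after finitely many applications of Fitting's three-valued operator (Kunen 1987). This operator makes an atom true if some clause for it has a true body, and false if every clause for it has a false body.
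- Under the *well-founded semantics*, the true atoms form the least fixed point of $\Gamma^2$ (Van Gelder 1993). Here $\Gamma(J)$ is the least model obtained when each subgoal `not` $B$ is read as $B\notin J$.

We apply these definitions to arbitrary sets of ground clauses. In this paper, a *logic of the framework* is a meta-program together with one of the two semantics. It proves $q$ from $D$ if `defeasibly(q)` is true in $\mathcal M\cup\mathcal F(D)$.

### Cost

A set $G$ of ground instances of $\mathcal M$ is *sufficient* for $D$ if the remaining instances are irrelevant. Precisely, for every set $P\supseteq G$ of ground instances, $P\cup\mathcal F(D)$ must prove exactly $L(D)$ among the literals over the atoms of $D$.

A *symmetry* of $D$ is a permutation of its names that preserves $\mathcal F(D)$. The *cost* of $L$ on $D$ is the least size, possibly infinite, of a sufficient set that is closed under the symmetries of $D$. The closure condition reflects purity: a pure program has no way to prefer an instance to a symmetric copy of it.

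Two standard cases illustrate this measure.

*Flat programs.* Call $\mathcal M$, and its logic, *flat* if each variable `X` of each clause is guarded by a subgoal `dom(X)`. An instance with a guard outside $\mathcal F(D)$ has a body that fails at once. The other instances form a sufficient set that is closed under symmetries, so flat logics have polynomial cost.

The meta-programs of ABGM are flat once guards are added and lists are traversed recursively. So are the Lloyd–Topor (1984) translations of first-order inference rules that quantify over literals and rules, with any number of tags of any arity.

*Range-restricted programs.* Suppose that each variable of a clause occurs in a positive subgoal, and that the semantics is the well-founded one. Let $G$ consist of the instances with no false positive subgoal. This set is closed under symmetries.

It is also sufficient. After any other instances are removed, the well-founded model is still a partial stable model, and each step of its construction remains valid, so it is still the well-founded model. If $N$ atoms are not false, and clauses have at most $b$ positive subgoals, then the cost is $O(N^b)$.

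## A Lower Bound

**Theorem 2** *There is a constant $\varepsilon>0$ for which the following holds. For every sufficiently large $m$ there are four acyclic theories of size $O(m\log m)$, with only defeasible rules and no facts or priorities, such that every consistent, neutral logic of the framework that respects unanimity has these properties on at least one of them:*

1. *every sufficient set contains an instance with more than $\varepsilon m$ distinct names;*
2. *the cost is at least $3^{\varepsilon m}$.*

Thus the worst-case cost on theories of size at most $n$ is $2^{\Omega(n/\log n)}$. Neither the theories nor $\varepsilon$ depend on the logic. The two cases above give the following.

**Corollary 3** *Under Kunen's semantics or the well-founded semantics, no flat logic is consistent, neutral and respects unanimity. If a range-restricted meta-program has these properties under the well-founded semantics, then on some theories of size at most $n$ its model has $2^{\Omega(n/\log n)}$ atoms that are not false.*

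We first fix a system of linear equations. We then build a network that computes a parity from arbitrary choices, and express the network as a theory. The last step shows that small instances cannot see the parity. Sums of bits are taken in $\mathbb F_2$.

### Equations

In a bipartite graph, a *unique neighbour* of a set $Z$ of vertices on one side is a vertex adjacent to exactly one member of $Z$.

**Lemma 4** *There is $\alpha\in(0,1)$ such that, for all large $m$, the following exist.*

1. *An 8-regular bipartite graph between sets $X$ and $U$ of size $m$, in which every set $Z$ of at most $\alpha m$ vertices on either side has at least $4|Z|$ unique neighbours.*
2. *A set $E\subseteq X\times X$ of size $O(m)$ that contains all pairs $(x,x)$ and meets $Z_1\times Z_2$ whenever $Z_1,Z_2\subseteq X$ both have more than $\alpha m$ members.*

*Proof.* For fixed $d\ge3$ and $\delta>0$ there is $\alpha>0$ such that, in almost every $d$-regular bipartite graph with $m$ vertices on each side, every set $Z$ of at most $\alpha m$ vertices on a given side has at least $(d-1-\delta)|Z|$ neighbours (Hoory, Linial and Wigderson 2006, Theorem 4.16). Apply this to both sides with $d=8$ and $\delta=1$. The $8|Z|$ edges from $Z$ reach at least $6|Z|$ vertices, so at least $4|Z|$ vertices are reached exactly once.

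For the second part, choose $\lceil 2m/\alpha^2\rceil$ pairs independently and uniformly. They miss a given $Z_1\times Z_2$ with probability at most $e^{-2m}$, and there are at most $4^m<e^{2m}$ such products. So some choice meets them all. Add the pairs $(x,x)$. ∎

We call the members of $X$ *variables*, those of $U$ *equations*, and those of $E$ *links*. Let $N(u)$ be the set of variables adjacent to $u$. For $v\in\mathbb F_2^X$, define $Hv\in\mathbb F_2^U$ by
$$(Hv)(u)=\sum_{x\in N(u)}v(x).$$
The *parity* of $t\in\mathbb F_2^U$ is $\sum_u t(u)$. Each variable occurs in eight equations, so $Hv$ always has parity 0. Nevertheless, $Hv=t$ can be solved locally for every $t$. This is a standard consequence of expansion (compare Grigoriev 2001).

**Lemma 5** *For each $t\in\mathbb F_2^U$ there is a family of* good *assignments $v:S\to\mathbb F_2$, with $S\subseteq X$ and $|S|\le\alpha m$, such that:*

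1. *the empty assignment is good, and restrictions of good assignments are good;*
2. *a good assignment on $S$ extends to a good assignment on any $S'\supseteq S$ with $|S'|\le\alpha m$;*
3. *if $v$ is good on $S$ and $N(u)\subseteq S$, then $\sum_{x\in N(u)}v(x)=t(u)$.*

*Proof.* Regard sets as vectors over $\mathbb F_2$, and regard $v$ and $t$ as linear functionals on them. For $T\subseteq U$, let $\mathrm{odd}(T)$ be the set of variables that occur in an odd number of equations of $T$. This map is linear. Put
$$W_S=\{T\subseteq U: |T|\le\alpha m,\ \mathrm{odd}(T)\subseteq S\}.$$
Each $T\in W_S$ satisfies $4|T|\le|\mathrm{odd}(T)|\le\alpha m$. Hence $W_S$ is closed under sums, and $\mathrm{odd}$ is injective on it.

Call $v$ good if $v(\mathrm{odd}(T))=t(T)$ for all $T\in W_S$. Property 1 is immediate, and property 3 is the case $T=\{u\}$.

For property 2, the map $\mathrm{odd}(T)\mapsto t(T)$ is a well-defined linear functional on $\mathrm{odd}(W_{S'})$. This space meets $\mathbb F_2^S$ in $\mathrm{odd}(W_S)$, where the functional agrees with $v$. So the two have a common linear extension to $\mathbb F_2^{S'}$. ∎

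### A Network

Take two copies of the equations, called *sides* 1 and 2, with right-hand sides $t_1,t_2\in\mathbb F_2^U$. We define an acyclic network of nodes.

Its source nodes are the links. A link $e=(x_1,x_2)$ takes a value $(i,a)\in\{1,2\}\times\mathbb F_2$. We read this as an offer of the bit $a$ to the variable $x_i$ on side $i$.

All other nodes take values in $\{0,1,*\}$, where $*$ means "no value". A sum with a summand $*$ is $*$. The function $\mathrm{first}$ returns its first argument other than $*$, and returns $*$ if there is none. Let $\rho=\lceil\log_2 m\rceil+1$. Each side $i$ has the following nodes, with argument orders fixed once and for all.

1. For each link $e$, the node $o_{i,e}$ has value $a$ if $e$ has value $(i,a)$, and value $*$ otherwise.
2. For each variable $x$, the node $y^0_{i,x}$ is $\mathrm{first}$ of the nodes $o_{i,e}$ for which $e$ has $i$th component $x$. It is computed by a chain of $\mathrm{first}$ nodes with at most two inputs each.
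3. For $0\le d<\rho$, each variable $x$, and each of the equations $u\in\{u_1,\dots,u_8\}$ containing $x$,
$$z^d_{i,x,u}=t_i(u)+\sum_{x'\in N(u)\setminus\{x\}}y^d_{i,x'},\qquad y^{d+1}_{i,x}=\mathrm{first}(y^d_{i,x},z^d_{i,x,u_1},\dots,z^d_{i,x,u_8}).$$
4. For each equation $u$, there is a node $c_{i,u}=t_i(u)+\sum_{x\in N(u)}y^\rho_{i,x}$. The node $s_i=\sum_u c_{i,u}$ is computed by a chain of two-input sums.

Finally, $out=\mathrm{first}(s_1,s_2)$. There are $O(m\log m)$ nodes, each with at most nine inputs. Step 3 fills in missing values in the manner of expander decoding (Sipser and Spielman 1996). Here the values need not satisfy the equations.

**Lemma 6** *If $t_1$ and $t_2$ have the same parity, then $out$ equals that parity, whatever values the links take.*

*Proof.* Let $Z_i^d=\{x:y^d_{i,x}=*\}$. Every link makes an offer on one side, so no link lies in $Z_1^0\times Z_2^0$. Hence $|Z_i^0|\le\alpha m$ for some $i$.

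On that side, each $Z_i^d\subseteq Z_i^0$ has at least $4|Z_i^d|$ unique neighbours, and each variable accounts for at most eight of them. So at least half of the variables in $Z_i^d$ occur in an equation whose other variables all have values. These variables receive values in the next round. It follows that $Z_i^\rho$ is empty and $s_i\ne*$.

On either side, if $s_i\ne *$ then the nodes $y^\rho_{i,x}$ form a vector $y\in\mathbb F_2^X$. In that case $s_i$ is the parity of $t_i+Hy$, which is the parity of $t_i$. ∎

### The Theories

We define $D_k(t_1,t_2)$, where $k\in\{1,2\}$ selects a convention for signs. Its atoms are:

- an atom $q$;
- an atom $[g,a,j]$ for each node $g$, each value $a$ in its value set, and each *copy index* $j\in\mathbb Z_3$;
- atoms $p_{e,j}$ and $p'_{e,j}$ for each link $e$ and each $j\in\mathbb Z_3$.

The four literals over $p=p_{e,j}$ and $p'=p'_{e,j}$ are written $\ell_{e,j}(w)$, for $w=(w_1,w_2)\in\mathbb F_2^2$, according to this table.

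| $w$ | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $k=1$ | $p$ | $\neg p$ | $p'$ | $\neg p'$ |
| $k=2$ | $p$ | $\neg p$ | $\neg p'$ | $p'$ |

Under either convention, complementation adds $(1,1)$ to $w$. Under convention $k$, the literal is positive exactly when $w_k=0$.

The rules are all instances of the following schemes.

**(R1)** $\ \Rightarrow\ell_{e,j}(w)$.

**(R2)** $\ \ell_{e,j_1}(w),\ \ell_{e,j_2}(w),\ \ell_{e,j_3}(w'),\ \ell_{e,j_4}(w')\Rightarrow[e,(i,a),j]$, where $j_1\ne j_2$, $j_3\ne j_4$, $w\ne w'$ and $w_i=w'_i=a$.

**(R3)** $\ [g_1,a_1,j_1],\dots,[g_b,a_b,j_b]\Rightarrow[g,f(a_1,\dots,a_b),j]$, where the non-source node $g$ computes the function $f$ of its inputs $g_1,\dots,g_b$.

**(R4)** $\ [out,0,j]\Rightarrow q$ and $[out,1,j]\Rightarrow\neg q$.

Each rule has as its label a constant indexed by its scheme and parameters. For (R3) the parameters are $g$, the input values and the copy indices. Thus all these theories have the same names. They are acyclic and have size $O(m\log m)$.

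Every name except $q$ *belongs* to one node:

- the atoms $[g,a,j]$ and the labels of the (R3) rules for them belong to $g$;
- the atoms $p_{e,j},p'_{e,j}$ and the labels of the (R1) and (R2) rules for $e$ belong to $e$;
- the labels of (R4) belong to $out$.

**Lemma 7** *If $t_1$ and $t_2$ both have parity 0, then $q$ is unanimous in $D_k(t_1,t_2)$. If both have parity 1, then $\neg q$ is unanimous.*

*Proof.* Fix a tie-break. For each conflicting pair of (R1) rules, $DL$ derives $+\partial$ for the head of the superior rule and $-\partial$ for the other head. So, for each link $e$, exactly one $w\in\{(0,0),(1,1)\}$ is proved in at least two of the three copies. The same holds for exactly one $w'\in\{(0,1),(1,0)\}$.

These two vectors agree in exactly one coordinate, say $w_i=w'_i=a$. Give $e$ the value $(i,a)$. By (R2), the atoms $[e,(i,a),j]$ receive $+\partial$, and the atoms for the other values of $e$ receive $-\partial$.

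No rule opposes an atom $[g,a,j]$. By induction through the network, this atom receives $+\partial$ if $g$ has value $a$, and $-\partial$ otherwise. By Lemma 6, the (R4) rules for the stated literal are applicable, and those for its complement are discarded. ∎

### Rotations and Shifts

We use two kinds of renaming. Both fix $q$ and all names outside the theories, and both preserve the node to which a name belongs.

A *rotation* chooses $\gamma(g)\in\mathbb Z_3$ for each node $g$. It adds $\gamma(g)$ to every copy index that refers to $g$, in atoms and in labels. The schemes are invariant under this operation, so rotations are symmetries. Two rotations that differ at $g$ disagree on every name belonging to $g$. Hence:

> (∗) A ground clause containing names from $h$ different nodes has at least $3^h$ images under the symmetries of the theory.

For the second kind, fix the convention $k$, and let $i$ be the *other* side. The nodes in steps 1–3 on side $i$, including the chain nodes, are *attached* to the variable that they serve. A link $(x_1,x_2)$ is attached to $x_i$. No other node is attached to a variable.

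For $v\in\mathbb F_2^X$, the *shift* $\theta_v$ changes the parameters of atoms and labels as follows.

- At a non-source node attached to $x$, it adds $v(x)$ to the values 0 and 1, and fixes $*$.
- At a link attached to $x$, it sends the value $(i,a)$ to $(i,a+v(x))$ and fixes the values $(k,a)$. It also adds $v(x)$ to coordinate $i$ of each vector $w$.

The change to $w$ preserves the sign of $\ell_{e,j}(w)$, because the sign depends only on $w_k$. It is carried out by exchanging $p_{e,j}$ and $p'_{e,j}$ when $v(x)=1$. So $\theta_v$ is a permutation of names, and it is its own inverse. Moreover:

> (∗∗) The shift $\theta_v$ maps $D_k(t_1,t_2)$ onto the theory in which $t_i$ is replaced by $t_i+Hv$.

To check this, note that (R1), (R2) and (R4) are preserved. So is (R3), at every node other than $z^d_{i,x,u}$ and $c_{i,u}$. At $z^d_{i,x,u}$, shifting the inputs and adding $(Hv)(u)$ to the constant changes the sum by $v(x)$, as required. At $c_{i,u}$ the two changes cancel.

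The *scope* of a node is the set of variables to which it or one of its inputs is attached. Inspection of the network gives three facts.

- A scope has at most eight members.
- The action of $\theta_v$ on the names of a node depends only on the values of $v$ on its scope.
- The rules of a node depend on $t_i$ only if the node is $z^d_{i,x,u}$ or $c_{i,u}$. They then depend only on $t_i(u)$, and the scope is $N(u)$.

### Indistinguishability

Put $\varepsilon=\alpha/8$. Given $\mathcal M$, let $P$ be the set of all its ground instances that contain names from at most $\varepsilon m$ nodes. The next lemma adapts the pebble game argument of Atserias and Dawar (2019, Lemma 2) to ground programs.

**Lemma 8** *Let $D=D_k(t_1,t_2)$ and $D'=D_k(t'_1,t'_2)$, where $t_k=t'_k$. Under either semantics,* `defeasibly(q)` *is true in $P\cup\mathcal F(D)$ if and only if it is true in $P\cup\mathcal F(D')$.*

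*Proof.* Let $i$ be the side other than $k$, and take the good assignments of Lemma 5 for $t=t_i+t'_i$.

Define the scope of a ground atom or clause as the union of the scopes of the nodes to which its names belong. If this scope lies in the domain of a partial assignment $v$, then all total extensions of $v$ shift the atom or clause in the same way. We denote that action by $\theta_v$.

Write $B\approx B'$ if $B'=\theta_vB$ for some good $v$ whose domain contains the scope of the ground atom $B$. This relation is symmetric. The empty assignment relates `defeasibly(q)` to itself.

We claim that if $B\approx B'$, then each clause for $B$ in $P\cup\mathcal F(D)$ is matched by a clause for $B'$ in $P\cup\mathcal F(D')$. Matching means that corresponding subgoals have the same sign and related atoms. Let $v$ witness $B\approx B'$. There are three cases.

*The clause is an instance $C\in P$.* Its scope contains that of $B$ and has at most $8\varepsilon m=\alpha m$ members. Restrict $v$ to the scope of $B$, and extend the result to a good assignment $v'$ on the scope of $C$. Since $\mathcal M$ contains no names, $\theta_{v'}C$ is an instance of $\mathcal M$. It involves the same nodes as $C$, so it lies in $P$. Its head is $B'$, and $v'$ relates its subgoals to those of $C$.

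*The clause is the unit clause for a rule of $D$.* Let the label belong to $g$, and let $\bar v$ be a total extension of $v$. Then $B'$ describes a rule of $g$ in $\theta_{\bar v}D$. By (∗∗), this theory has right-hand side $t_i+H\bar v$ on side $i$. If the rules of $g$ depend on $t_i(u)$, then $N(u)$ lies in the domain of $v$, and Lemma 5 gives $(t_i+H\bar v)(u)=t'_i(u)$. So $g$ has the same rules in $\theta_{\bar v}D$ and in $D'$, and $B'\in\mathcal F(D')$.

*The clause is a `dom` fact.* For fixed $k$, these facts do not depend on $t_1$ or $t_2$. By (∗∗), shifts preserve them.

This proves the claim. It also holds with $D$ and $D'$ exchanged, by the same argument.

For Kunen's semantics, induction now shows that related atoms have the same truth value at every finite stage of the two programs.

For the well-founded semantics, say that sets $J,J'$ of atoms *correspond* if $B\in J\Leftrightarrow B'\in J'$ whenever $B\approx B'$. Let $\Gamma$ and $\Gamma'$ be the operators of the two programs. If $J$ and $J'$ correspond, the claim shows that the finite stages of the least models $\Gamma(J)$ and $\Gamma'(J')$ correspond. Correspondence holds for the empty sets and is preserved by unions. By transfinite induction, the least fixed points of $\Gamma^2$ and $\Gamma'^2$ correspond. ∎

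### Proof of Theorem 2

We alternate between indistinguishability and invariance, as is done for order-invariant formulas (Grohe and Schwentick 2000). Choose $t$ of parity 1. The four theories are
$$D_1(0,0),\qquad D_1(0,t),\qquad D_2(0,t),\qquad D_2(t,t).$$

Suppose that each has a sufficient set contained in $P$. Then $P$ gives the conclusions of $L$ on all four, and we argue as follows.

1. By Lemma 7 and unanimity, $L$ proves $q$ from $D_1(0,0)$.
2. By Lemma 8 with $k=1$, it proves $q$ from $D_1(0,t)$.
3. Exchanging every $p'_{e,j}$ with its negation turns $D_1(0,t)$ into $D_2(0,t)$. By neutrality, $L$ proves $q$ from $D_2(0,t)$.
4. By Lemma 8 with $k=2$, it proves $q$ from $D_2(t,t)$.
5. By Lemma 7 and unanimity, it also proves $\neg q$ from $D_2(t,t)$.

The last theory has no facts or strict rules, so this contradicts consistency.

Hence, for one of the four theories, every sufficient set contains an instance with names from more than $\varepsilon m$ nodes. This proves part 1. If the set is closed under symmetries, then by (∗) it has at least $3^{\varepsilon m}$ members. This proves part 2. ∎

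## Relationships

### Dropping a Requirement

**Proposition 9** *Any two of consistency, neutrality and respect for unanimity are achieved by a flat logic under Kunen's semantics.*

*Proof.* $DL$ is consistent and neutral. The logic that proves the supported literals is neutral, and it respects unanimity by Proposition 1.

For the remaining pair, add these clauses, with guards, to the $DL$ meta-program of ABGM.

```
higher(R,S) :- sup(R,T), not higher(S,T).

prefer(R,S) :- higher(R,S).
prefer(R,S) :- rule(S,neg(A),B), not higher(S,R).
```

Here `rule(Label,Head,Body)` ranges over all rules. The $DL$ meta-program consults `sup` only in its clause $c6$, and only comparisons between rules with complementary heads matter there. Replace that occurrence by `prefer`.

Let $h(r)$ be the length of the longest descending $>$-chain from $r$. By induction on $h(r)+h(s)$, the atom `higher(r,s)` is true if $h(r)>h(s)$, and false otherwise.

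Order the rules by $h$. Within each height, put the rules with positive heads above those with negative heads, and settle the remaining ties arbitrarily. The result is a tie-break $\succ$ that agrees with `prefer` on rules with complementary heads. By Theorem 1 of ABGM, the new logic proves exactly what $DL$ proves from $D_\succ$. It is therefore consistent and respects unanimity. ∎

### Leaving the Framework

Deciding unanimity exactly is coNP-hard. Given a formula in disjunctive normal form, take $\Rightarrow p$ and $\Rightarrow\neg p$ for each of its atoms, and a rule from each disjunct to a new atom $q$. Then $q$ is unanimous exactly when the formula is valid. Our three requirements are much easier to meet.

**Theorem 10** *There is a consistent, neutral logic that respects unanimity and whose conclusions are computable, by a Turing machine, in time $2^{(\log n)^{O(1)}}$ on theories of size $n$.*

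*Proof.* Represent a pair $(D,q)$ as a structure whose elements are the rules and the literals over the atoms of $D$. Its relations record complementation, facts, kinds of rule, heads, antecedents, superiority and the distinguished literal $q$. They do not record which literals are positive.

Babai (2019) showed that graphs have a canonical labelling computable in quasipolynomial time. By the usual encoding, the same holds for structures with unary and binary relations. So we can number the elements in such a way that isomorphic structures become identical.

Use this numbering to choose the lexicographically first tie-break, and run $DL$, which takes polynomial time (Maher 2001). Let $a(D,q)=1$ if $+\partial q$ is derived, and let $a(D,q)=0$ otherwise. The inference rules of $DL$ use only the recorded relations, so $a(D,q)$ depends only on the isomorphism type of the structure.

Put $q\in L(D)$ when $a(D,q)=1$ and either $a(D,{\sim}q)=0$ or $+\Delta q$ is derivable.

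An exchange of $p$ and $\neg p$ is an isomorphism of the structures, so $L$ is neutral. If $L(D)$ contains both $q$ and ${\sim}q$, then $a(D,q)=a(D,{\sim}q)=1$, and both literals must be definitely provable. So $L$ is consistent.

Finally, let $q$ be unanimous, so that $a(D,q)=1$. If also $a(D,{\sim}q)=1$, then some tie-break proves both literals, and the consistency of $DL$ gives $+\Delta q$. In either case $q\in L(D)$. ∎

## Conclusion

Under Kunen's semantics and the well-founded semantics, no flat meta-program adds to the chain of ABGM a logic that is consistent, neutral and draws all unanimous conclusions. A pure meta-program that builds terms can do so only at cost $2^{\Omega(n/\log n)}$, measured by groundings that respect symmetries. The hard theories have only $O(m)$ conflicts to decide, so their cost $2^{\Omega(m)}$ is, up to a constant in the exponent, at least that of trying every case. An unrestricted algorithm meets the same requirements in quasipolynomial time.

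The lower bound does not cover semantics that search among models, such as the stable semantics, or meta-programs with a built-in order on names. We leave open whether any polynomial-time algorithm meets all three requirements.
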